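\documentclass{article}

\usepackage{a4wide}
\usepackage{amsthm,amsfonts,amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Noether's Theorem with Time Delays without the\\
DuBois--Reymond Condition, and the Sharp Exponent $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Noether theorem for Lipschitz extremals of variational problems with finitely many delays in the state and in the velocity. No DuBois--Reymond condition is assumed. The Noether charge obeys a balance law whose defect is cubic in the increments of the velocity. It is therefore conserved along all Lipschitz extremals if the Lagrangian is quadratic in the velocities, and for every $\cC^3$ Lagrangian if the velocity is H\"older continuous with exponent greater than $1/3$. This exponent is optimal: we construct a smooth autonomous problem with four delays, and an extremal whose velocity has every H\"older exponent below $1/3$, along which the energy changes. The phenomenon requires incommensurate delays. Problems of higher order are also covered.
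\end{abstract}

% ------------------------

\section{Introduction}

Noether's theorem \cite{Noether} attaches a constant of motion to each symmetry of a variational integral. It can fail along extremals that are only Lipschitz, and Torres showed that it is restored by imposing the DuBois--Reymond condition \cite{Torres}. Frederico and Torres proposed a version for problems with a time delay \cite{FT}. Frederico, Odzijewicz and Torres carried it over to the Lipschitz extremals that satisfy a delayed DuBois--Reymond condition, and to problems of higher order \cite{FOT}.

It was later understood that this condition is a severe restriction. Santos, Martins and Torres noticed a gap in its derivation, and proved a Noether theorem for $\cC^2$ extremals that satisfy two additional identities \cite{SMT}. Dorodnitsyn, Kozlov and Meleshko stressed that the Euler--Lagrange and DuBois--Reymond equations together form an overdetermined system, and derived differential-difference relations for smooth solutions \cite{DKM}. The quantity that is conserved along all smooth extremals contains a memory integral. It is known from the theory of nonlocal Lagrangians; see Heredia and Llosa \cite{HL}. Vinter proved constancy of the Hamiltonian, with a correction of this kind, along minimizers of control problems with delays in the state \cite{Vinter}. When the velocity is delayed, however, the memory integral involves the acceleration, and these results do not apply to the nonsmooth extremals considered in \cite{FOT}.

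Here we treat such extremals, with any finite number of delays and without the DuBois--Reymond hypothesis. We give a necessary and sufficient condition for conservation of the charge, and we find the H\"older threshold above which it holds automatically. The threshold is $1/3$, as in Onsager's conjecture for the Euler equations \cite{CET,Isett}. For the positive part we adapt the idea of a cubic defect from \cite{CET,DR}; a similar term occurs in the It\^o formula of \cite{ER}. The counterexample uses a frequency-doubling cascade, as do dyadic models of turbulence \cite{CFP}. The difficulty is to fit infinitely many stages of the cascade into finitely many unknowns and delays.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:example} shows that the theorem of \cite{FOT} has to be corrected before it can be extended. In Section~\ref{sec:main} we prove our Noether theorem (Theorem~\ref{thm:main}). For commensurate delays, in particular for a single delay, we also obtain an explicit constant of motion along all Lipschitz minimizers and, if the Lagrangian is smooth, along all extremals with H\"older velocity (Theorem~\ref{thm:comm}). Optimality of the exponent is proved in Section~\ref{sec:sharp} (Theorem~\ref{thm:sharp}), and Section~\ref{sec:higher} deals with higher derivatives (Theorem~\ref{thm:higher}).

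% ------------------------

\section{Preliminaries}
\label{sec:prelim}

Fix $0=\tau_0<\tau_1<\dots<\tau_r=\tau<t_2-t_1$. For $q\in Lip([t_1-\tau,t_2];\R^n)$ put
\[
x_i(t)=q(t-\tau_i),\qquad v_i(t)=\dot q(t-\tau_i),\qquad [q](t)=(t,x(t),v(t)),
\]
where $x=(x_0,\dots,x_r)$ and $v=(v_0,\dots,v_r)$. The problem is to minimize
\begin{equation}
\label{eq:J}
J[q]=\int_{t_1}^{t_2}L[q](t)\,dt
\end{equation}
among Lipschitz functions with $q(t_2)$ given and $q=\delta$ on $[t_1-\tau,t_1]$. The Lagrangian is of class $\cC^2$ and the history $\delta$ is Lipschitz. The case $r=1$ is that of \cite{FOT}.

Along $q$ we write $X_i=\partial_{x_i}L[q]$ and $P_i=\partial_{v_i}L[q]$, and we \emph{extend these functions by zero for $t>t_2$}. Set
\[
p(t)=\sum_{i=0}^rP_i(t+\tau_i),\qquad H=L[q]-p\cdot\dot q .
\]

\begin{definition}[Extremals]
A Lipschitz function $q$ is an extremal on an open interval $I\subseteq(t_1,t_2)$ if, in the sense of distributions on $I$,
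\begin{equation}
\label{eq:EL}
\dot p(t)=\sum_{i=0}^rX_i(t+\tau_i).
\end{equation}
We then identify $p$ with its Lipschitz representative on $I$.
\end{definition}

The Euler--Lagrange equation \eqref{eq:EL} says that the first variation of $J$ vanishes for variations supported in $I$ (cf.\ \cite{Hughes}). Thus minimizers are extremals on $(t_1,t_2)$.

Consider transformations
\begin{equation}
\label{eq:tr}
\bar t=t+s\eta(t,q)+o(s),\qquad \bar q=q+s\xi(t,q)+o(s),
\end{equation}
with $\eta$ and $\xi$ of class $\cC^1$. We abbreviate $\eta(t,q(t))$ and $\xi(t,q(t))$ to $\eta(t)$ and $\xi(t)$, and put
\[
G_i(t)=X_i(t)\cdot\xi(t-\tau_i)+P_i(t)\cdot(\dot\xi-\dot q\,\dot\eta)(t-\tau_i).
\]

\begin{definition}[Invariance up to a gauge term]
\label{def:inv}
Functional \eqref{eq:J} is invariant under \eqref{eq:tr} up to $\Phi$ if, for each Lipschitz $q$, the function $\Phi[q]$ is absolutely continuous and
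\begin{equation}
\label{eq:inv}
\frac{d}{dt}\Phi[q]=\eta\,\partial_tL[q]+\dot\eta\,L[q]+\sum_{i=0}^rG_i
\quad\text{a.e.\ on }[t_1,t_2].
\end{equation}
The transformations preserve the delays if $\eta$ depends on $t$ only and $\eta(t+\tau_i)=\eta(t)$ for all $t$ and $i$.
\end{definition}

Identity \eqref{eq:inv} is the pointwise form of \cite[Definition~9]{FOT}. Theorem~11 of \cite{FOT} asserts, for $r=1$, that under this hypothesis
\begin{equation}
\label{eq:Q}
Q=p\cdot\xi+H\eta-\Phi[q]
\end{equation}
is constant on $[t_1,t_2-\tau]$ and on $[t_2-\tau,t_2]$ along the Lipschitz extremals that satisfy the DuBois--Reymond condition
\begin{equation}
\label{eq:DBR}
\dot H=\partial_tL[q].
\end{equation}

% ------------------------

\section{The DuBois--Reymond condition is neither necessary for optimality nor sufficient for constancy of $Q$}
\label{sec:example}

Take $r=\tau=1$ and
\[
J[q]=\int_0^2\Bigl(\tfrac12\dot q(t)^2+q(t)-q(t-1)\Bigr)dt .
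\]
Equation \eqref{eq:EL} reads $\ddot q=0$ on $(0,1)$ and $\ddot q=1$ on $(1,2)$, with $\dot q$ continuous. By convexity, $q_c(t)=ct+\frac12(t-1)_+^2$ is the minimizer for its own boundary data. Along it,
\[
H=c-\tfrac12c^2-c\,(t-1)_+ .
\]
So for $c\ne0$ the minimizer violates \eqref{eq:DBR}.

For $c=0$ condition \eqref{eq:DBR} holds. The functional is invariant with $\xi=1$, $\eta=0$, $\Phi=0$, and yet $Q=(t-1)_+$ is not constant on $[1,2]$. Hence \cite[Theorem~11]{FOT} does not hold as stated. The reason is that the change of variable in the proof of \cite[Lemma~10]{FOT} leaves additional integrals when it is made on a subinterval. They are included in Lemma~\ref{lem:R} below.

% ------------------------

\section{Noether's theorem with time delays for Lipschitz extremals}
\label{sec:main}

Write $\Delta_hf(t)=f(t+h)-f(t)$ and $D_h=h^{-1}\Delta_h$, for $h>0$. In identities between functions on $I$, the symbol $o(1)$ denotes a function that tends to zero in $L^1_{\rm loc}(I)$ as $h\to0$.

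\subsection{Arbitrary delays}

\begin{lemma}[Consequence of invariance]
\label{lem:R}
Let \eqref{eq:J} be invariant up to $\Phi$, and let $q$ be an extremal on $I$. Then
\[
R(t)=p(t)\cdot\xi(t)-\Phi[q](t)-\sum_{i=1}^r\int_t^{t+\tau_i}G_i(s)\,ds
\]
is absolutely continuous on $I$, and $\dot R=-\eta\,\partial_tL[q]-\dot\eta\,H$.
\end{lemma}

\begin{proof}
By \eqref{eq:EL}, $\frac{d}{dt}(p\cdot\xi)=\sum_{i=0}^rG_i(t+\tau_i)+\dot\eta\,p\cdot\dot q$. The sum of integrals has derivative $\sum_{i=0}^r(G_i(t+\tau_i)-G_i(t))$. Subtract this and \eqref{eq:inv}.
\end{proof}

In particular $R+\eta H$ is constant whenever \eqref{eq:DBR} holds, which repairs \cite[Theorem~11]{FOT}. To remove \eqref{eq:DBR} we need a substitute for the product $P_i\cdot\dot v_i$. We use difference quotients together with Vol'pert's averaging along segments \cite{Volpert}. Put
\[
P_i^h(s)=\int_0^1\partial_{v_i}L\bigl(s,x(s),v(s)+\theta\Delta_hv(s)\bigr)\,d\theta
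\quad\text{for }t_1\le s\le t_2-h,
\]
and $P_i^h(s)=\frac12P_i(s)$ for $s>t_2-h$. Define
\begin{align*}
W_i^h(s)&=X_i(s)\cdot\dot q(s-\tau_i)+P_i^h(s)\cdot D_h\dot q(s-\tau_i),\\
\Theta_h(t)&=\Bigl(\sum_{i=0}^rP_i^h(t+\tau_i)-p(t)\Bigr)\cdot D_h\dot q(t).
\end{align*}
We call $\Theta_h$ the defect.

\begin{definition}[Noether charge and its conservation]
\label{def:charge}
For $t\in I$ and small $h$ let
\begin{equation}
\label{eq:Nh}
\cN_h(t)=R(t)+\frac{\eta(t)}{h}\int_t^{t+h}H(s)\,ds
+\sum_{i=1}^r\int_t^{t+\tau_i}\eta(s-\tau_i)\,W_i^h(s)\,ds .
\end{equation}
The charge is $\cN(t)=\lim_{h\to0}\cN_h(t)$, where this limit exists. We say that it is conserved on $I$ if $\cN_h(b)-\cN_h(a)\to0$ for all $a,b\in I$.
\end{definition}

Thus a conserved charge that exists at one time exists at all times and is constant. The formulation by differences also covers velocities so rough that the last integrals in \eqref{eq:Nh} have no limit.

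\begin{remark}
If $t+\tau<t_2$ and $q$ is $\cC^2$ near $[t-\tau,t+\tau]$, then, with $\hat\xi=\xi-\eta\dot q$,
\[
\cN(t)=Q(t)-\sum_{i=1}^r\int_t^{t+\tau_i}
\Bigl(X_i(s)\cdot\hat\xi(s-\tau_i)+P_i(s)\cdot\frac{d}{ds}\hat\xi(s-\tau_i)\Bigr)ds .
\]
This is the charge of the smooth nonlocal theory (cf.\ \cite{HL}). If $L$ contains no delayed velocity, $\cN$ exists almost everywhere. If $\dot q$ has bounded variation, it exists everywhere: write $\Delta_hv_i$ as an integral of the measure $dv_i$, and apply Fubini's theorem and dominated convergence.
\end{remark}

The next identity takes the place of \eqref{eq:DBR}.

\begin{lemma}[DuBois--Reymond identity with defect]
\label{lem:DBR}
Along every Lipschitz extremal on $I$,
\[
D_hH(t)+\sum_{i=1}^r\bigl(W_i^h(t+\tau_i)-W_i^h(t)\bigr)=\partial_tL[q](t)+\Theta_h(t)+o(1).
\]
\end{lemma}

\begin{proof}
By the definition of $P_i^h$,
\[
\Delta_h(L[q])(t)=\bigl\{L(t+h,x(t+h),v(t+h))-L(t,x(t),v(t+h))\bigr\}
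+\sum_{i=0}^rP_i^h(t)\cdot\Delta_hv_i(t).
\]
Both $v(\cdot+h)$ and $D_hx$ are uniformly bounded and tend to $v$ in $L^1_{\rm loc}$. So the term in braces, divided by $h$, is bounded and converges in measure to $\partial_tL[q]+\sum_iX_i\cdot v_i$. Therefore
\begin{equation}
\label{eq:chain}
D_h(L[q])=\partial_tL[q]+\sum_{i=0}^rW_i^h+o(1).
\end{equation}
Since $p$ is Lipschitz,
\[
D_h(p\cdot\dot q)=D_hp\cdot\dot q(\cdot+h)+p\cdot D_h\dot q=\dot p\cdot\dot q+p\cdot D_h\dot q+o(1).
\]
Hence \eqref{eq:EL} gives
\begin{equation}
\label{eq:shift}
\sum_{i=0}^rW_i^h(t+\tau_i)=\dot p\cdot\dot q+p\cdot D_h\dot q+\Theta_h=D_h(p\cdot\dot q)+\Theta_h+o(1).
\end{equation}
Add \eqref{eq:chain} and \eqref{eq:shift}; the terms with $i=0$ cancel.
\end{proof}

We shall use Yomdin's quantitative Sard theorem (\cite{Yomdin}, \cite[Chapter~1]{YC}) in the following form. \emph{If $g$ is a real polynomial of degree at most $d$ on $\R^N$, $B$ is a ball of radius $\varrho$, and $\gamma>0$, then $g(\{u\in B:|\nabla g(u)|\le\gamma\})$ can be covered by $C(N,d)$ intervals of length $\gamma\varrho$.}

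\begin{lemma}[Variation of critical values]
\label{lem:crit}
Let $F:I\times\R^N\to\R$ and $\partial_uF$ be locally Lipschitz. Let $u(\cdot)$ be bounded and measurable, with $\partial_uF(t,u(t))=0$ a.e., and put $e_h(t)=F(t,u(t+h))-F(t,u(t))$. Then $e_h/h=o(1)$ in each of two cases:
\begin{enumerate}
\item[(i)] $u(t)$ minimizes $F(t,\cdot)$ for almost every $t$;
\item[(ii)] $u(\cdot)$ is H\"older continuous, and $F$ has locally bounded $u$-derivatives of all orders.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t$ range over a compact subinterval. In case (i), almost everywhere,
\[
0\le e_h(t)\le e_h(t)+F(t+h,u(t))-F(t+h,u(t+h))\le Ch|\Delta_hu(t)|,
\]
and $\Delta_hu=o(1)$.

In case (ii), let $\alpha$ be the H\"older exponent. The set $u([t,t+h])$ lies in a ball $B$ with centre $u(t)$ and radius $\varrho=C_0h^\alpha$. Let $g$ be the Taylor polynomial of $F(t,\cdot)$ at $u(t)$, of a fixed degree $d\ge1/\alpha$. On $B$ we have $|g-F(t,\cdot)|\le Ch\varrho$ and $|\nabla g-\partial_uF(t,\cdot)|\le Ch$. By continuity $\partial_uF(s,u(s))=0$ for all $s$, so $|\nabla g(u(s))|\le Ch$ for $s\in[t,t+h]$. The set $g(u([t,t+h]))$ is an interval, and by Yomdin's theorem its length is at most $Ch\varrho$. Thus $|e_h(t)|\le Ch^{1+\alpha}$.
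\end{proof}

\begin{theorem}[Noether's theorem with time delays for Lipschitz extremals]
\label{thm:main}
Let \eqref{eq:J} be invariant under \eqref{eq:tr} up to $\Phi$. Along every Lipschitz extremal on $I$,
\begin{equation}
\label{eq:balance}
\dot\cN_h(t)=\eta(t)\Theta_h(t)+\sum_{i=1}^r\bigl(\eta(t)-\eta(t-\tau_i)\bigr)W_i^h(t)+o(1).
\end{equation}
Suppose that the transformations preserve the delays. Then the charge is conserved on $I$ if and only if $\int_a^b\eta\,\Theta_h\,dt\to0$ for all $a,b\in I$. This is so in each of the following cases:
\begin{enumerate}
\item[(a)] $\eta\equiv0$;
\item[(b)] $L$ is a polynomial of degree at most two in $v$, with coefficients depending on $(t,x)$;
\item[(c)] $L\in\cC^3$ and $\int_{t_1-\tau}^{t_2-h}|\Delta_h\dot q|^3\,dt=o(h)$, as happens when $\dot q$ is H\"older continuous with exponent $\alpha>1/3$;
\item[(d)] $L=\sum_{i=0}^rL_i(t,x,v_i)$ with $L_i\in\cC^2$, $q$ is a minimizer, and $I$ contains none of the points $t_2-\tau_i$.
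\end{enumerate}
\end{theorem}

\begin{proof}
Differentiate \eqref{eq:Nh} and use Lemma~\ref{lem:R}:
\[
\dot\cN_h=\dot\eta\Bigl(\frac1h\int_t^{t+h}H\,ds-H\Bigr)+\eta\bigl(D_hH-\partial_tL[q]\bigr)
+\sum_{i=1}^r\bigl(\eta(t)W_i^h(t+\tau_i)-\eta(t-\tau_i)W_i^h(t)\bigr).
\]
The first term is $o(1)$, so Lemma~\ref{lem:DBR} gives \eqref{eq:balance}. The criterion and case (a) follow by integration. In the remaining cases we show that $\Theta_h=o(1)$.

\emph{Cases (b) and (c).} Put $T_i^h(s)=P_i^h(s)-\frac12\bigl(P_i(s)+P_i(s+h)\bigr)$. Then
\[
\Theta_h(t)=\Bigl(\tfrac12\Delta_hp(t)+\sum_{i=0}^rT_i^h(t+\tau_i)\Bigr)\cdot D_h\dot q(t),
\qquad \Delta_hp=O(h).
\]
For $s>t_2-h$ we have $T_i^h(s)=0$. For $s\le t_2-h$ let $g(\theta)=\partial_{v_i}L(s,x(s),v(s)+\theta\Delta_hv(s))$. Then $g(0)=P_i(s)$ and $g(1)=P_i(s+h)+O(h)$. The error formula of the trapezoidal rule yields
\[
T_i^h(s)=-\frac12\int_0^1\theta(1-\theta)g''(\theta)\,d\theta+O(h).
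\]
In case (b), $g''=0$, and so $|\Theta_h|\le C|\Delta_h\dot q|=o(1)$. In case (c), $|g''|\le C|\Delta_hv(s)|^2$. By H\"older's inequality, for $[a,b]\subset I$,
\[
\int_a^b|\Theta_h|\,dt\le C\int_a^b|\Delta_h\dot q|\,dt+\frac Ch\int_{t_1-\tau}^{t_2-h}|\Delta_h\dot q|^3\,dt\longrightarrow0 .
\]

\emph{Case (d).} The set of indices $i$ with $t+\tau_i<t_2$ is the same for all $t\in I$. Summing over these indices, define
\[
F(t,u)=\sum_iL_i(t+\tau_i,x(t+\tau_i),u)-p(t)\cdot u .
\]
Then $\partial_uF(t,\dot q(t))=0$ and $h\Theta_h(t)=F(t,\dot q(t+h))-F(t,\dot q(t))$. By Lemma~\ref{lem:crit}(i), it suffices to check the Weierstrass condition that $\dot q(t)$ minimizes $F(t,\cdot)$ a.e.

We recall the usual argument. Fix $u\in\R^n$ and $t\in I$. Let $\varphi$ be the admissible variation whose derivative equals $u-\dot q$ on $[t,t+\varepsilon]$ and is constant on the rest of $[t_1,t_2]$. This constant and $\varphi$ itself are $O(\varepsilon)$. From $J[q+\varphi]-J[q]\ge0$ subtract the first variation, which is zero. The resulting integrand is $O(\varepsilon^2)$ outside the intervals $[t,t+\varepsilon]+\tau_i$. Adding the contributions of these intervals, we obtain
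\begin{equation}
\label{eq:needle}
\int_t^{t+\varepsilon}\bigl(F(s,u)-F(s,\dot q(s))\bigr)\,ds\ge-C\varepsilon^2 .
\end{equation}
Divide by $\varepsilon$ and let $\varepsilon\to0$ at Lebesgue points, with $u$ in a countable dense set.
\end{proof}

\begin{example}
The example that motivates the DuBois--Reymond hypothesis in \cite[Section~3]{FOT} is $L=(\dot q(t)+\dot q(t-1))^2$ on $[0,3]$, with $\dot q=1$ on $(0,2)$ and $\dot q=-1$ elsewhere. This is an extremal on $(0,2)$, with $H=-4$ on $(0,1)$ and $H=0$ on $(1,2)$. By case (b), its charge for $\eta=1$, $\xi=0$, $\Phi=0$ is conserved all the same. Indeed, $W_1^h=4/h$ on $(1-h,1)$, so the memory integral tends to $4$ for $0<t<1$ and to $0$ for $1<t<2$. Thus $\cN\equiv0$.
\end{example}

\subsection{Commensurate delays}

Suppose that $\tau_i=m_i\sigma$, where the integers $m_i$ have greatest common divisor one, and that $\delta$ is piecewise $\cC^2$. This includes the setting of \cite{FOT}. Let $A\subseteq(t_1,t_1+\sigma)$ be an open interval such that $A+\sigma\Z$ contains neither $t_2$ nor a break point of $\delta$. Let $\kappa$ be the largest integer with $A+\kappa\sigma\subseteq(t_1,t_2)$, and put
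\[
B(s)=\sum_{i:\ s-\tau_i<t_1}\bigl(X_i(s)\cdot\dot\delta(s-\tau_i)+P_i(s)\cdot\ddot\delta(s-\tau_i)\bigr).
\]

\begin{theorem}[Constant of motion for commensurate delays]
\label{thm:comm}
Let \eqref{eq:J} be invariant up to $\Phi$ under transformations that preserve the delays. Assume that
\begin{enumerate}
\item[(i)] $q$ is a Lipschitz minimizer; or
\item[(ii)] $L\in\cC^\infty$ and, on each interval $A+k\sigma$, $0\le k\le\kappa$, the function $q$ is an extremal and $\dot q$ is H\"older continuous with some exponent $\alpha>0$.
\end{enumerate}
Then the following quantity is almost everywhere equal to a constant on $A$:
\begin{equation}
\label{eq:sum}
\sum_{k=0}^{\kappa}\Bigl((R+\eta H)(t+k\sigma)-\int_{t_1}^{t+k\sigma}\eta(s)B(s)\,ds\Bigr).
\end{equation}
\end{theorem}

The proof stacks the translates of $q$, as in Guinn's reduction to a problem without delay \cite{Guinn} (see also \cite{SMT2}). Case (i) amounts to the classical DuBois--Reymond condition for the reduced problem. Case (ii) uses neither minimality nor a Legendre condition.

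\begin{proof}
For $t\in A$ and $u=(u_0,\dots,u_\kappa)\in\R^{n(\kappa+1)}$ put
\[
F(t,u)=\sum_{k=0}^\kappa\Bigl(L\bigl(t+k\sigma,x(t+k\sigma),u_{k-m_0},\dots,u_{k-m_r}\bigr)-p(t+k\sigma)\cdot u_k\Bigr),
\]
where $u_k$ stands for $\dot\delta(t+k\sigma)$ if $k<0$. Let $u(t)=(\dot q(t+k\sigma))_{k=0}^\kappa$. The definition of $p$ gives $\partial_uF(t,u(t))=0$, and
\[
S(t):=F(t,u(t))=\sum_{k=0}^\kappa H(t+k\sigma).
\]
In case (i), repeat the argument for \eqref{eq:needle}, changing the velocity to $u_k$ on $[t,t+\varepsilon]+k\sigma$ for all $k$ at once. It shows that $u(t)$ minimizes $F(t,\cdot)$ a.e. So Lemma~\ref{lem:crit} applies in both cases, and
\[
D_hS(t)=\frac{F(t+h,u(t+h))-F(t,u(t+h))}{h}+o(1).
\]
As in the proof of \eqref{eq:chain}, the right-hand side tends in $L^1_{\rm loc}(A)$ to
\[
\sum_{k=0}^\kappa\Bigl(\partial_tL[q]+\sum_{i=0}^rX_i\cdot v_i-\dot p\cdot\dot q
+\sum_{i:\ m_i>k}P_i\cdot\dot v_i\Bigr)(t+k\sigma).
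\]
By \eqref{eq:EL}, the terms $\dot p\cdot\dot q$ cancel the terms $X_i\cdot v_i$ with $m_i\le k$. Hence $\dot S(t)=\sum_k(\partial_tL[q]+B)(t+k\sigma)$ in the sense of distributions. Since $\eta$ has period $\sigma$, Lemma~\ref{lem:R} shows that \eqref{eq:sum} has derivative zero.
\end{proof}

% ------------------------

\section{The exponent $1/3$ cannot be lowered}
\label{sec:sharp}

For $L=\frac13\dot q(t)^3$, every function with $\dot q=\pm1$ is an extremal, and $H=-\frac23\dot q$ jumps at its corners. So in Theorem~\ref{thm:main} the degree in (b) cannot be raised, and $o(h)$ in (c) cannot be replaced by $O(h)$. Optimality of the H\"older exponent is harder, because the velocity must be continuous.

Let $\omega\in(0,1/10)$ be the positive root of $\omega^4+10\omega=1$, and put $\beta=\omega^3$.

\begin{theorem}[Failure of energy conservation below $1/3$]
\label{thm:sharp}
Let $(\tau_1,\dots,\tau_4)=(\omega^3,\omega^2,\omega,1)$. For some $d$ there is an autonomous $\cC^\infty$ Lagrangian in the unknown $q=(y,z)\in\R\times\mathbb{C}^d$,
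\begin{equation}
\label{eq:Lsharp}
L=\tfrac12\dot y(t)^2-U(y(t))+\Psi\bigl(y(t),\dot z(t),\dot z(t-\tau_1),\dots,\dot z(t-\tau_4)\bigr),
\end{equation}
and there is a function $z:\R\to\mathbb{C}^d$, with the following properties:
\begin{enumerate}
\item[(i)] $\Psi$ is a real cubic polynomial in the velocities, with coefficients in $\cC_c^\infty(\R)$;
\item[(ii)] $U=0$ near $-\infty$ and $U=1$ near $+\infty$;
\item[(iii)] $\dot z$ has compact support and is H\"older continuous with every exponent $\alpha<1/3$;
\item[(iv)] $q(t)=(t,z(t))$ is an extremal on $(t_1,t_2)$ whenever $-t_1$ and $t_2$ are large.
\end{enumerate}
The charge of time translations equals $-1/2$ at early times and $-3/2$ at late times.
\end{theorem}

At early and late times the delayed terms are absent, and $-\cN$ is the ordinary energy $\frac12\dot y^2+U(y)$. The conclusion is therefore independent of the regularization chosen in Definition~\ref{def:charge}.

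The energy will be exchanged with higher and higher frequencies, which live on smaller and smaller time intervals linked by the delays. We first arrange these intervals so that finitely many components of $z$ can carry them all. A \emph{walk} is a finite sequence of real numbers with increments in $\{\pm1,\pm\omega,\pm\omega^2,\pm\omega^3\}$.

\begin{lemma}[Arrangement of the intervals]
\label{lem:layout}
There are nondegenerate compact intervals $A,A_1,\dots,A_{j_0}$, real numbers $\gamma_j$, and positive constants $\varepsilon,C,k_0,d$ such that:
\begin{enumerate}
\item[(1)] the interiors of the $A_j$ cover $A$, and $A_j+\gamma_j\subset\beta A$;
\item[(2)] for each $k\ge k_0$ and each $j$ there is a walk $w^{kj}_0,\dots,w^{kj}_{M_{kj}}$ from $0$ to $\beta^k\gamma_j$, with $2k+1\le M_{kj}\le C^k$;
\item[(3)] if each of the intervals
\begin{equation}
\label{eq:cores}
\beta^kA,\qquad \beta^kA_j+w_l^{kj}\qquad(k\ge k_0,\ 1\le j\le j_0,\ 0<l<M_{kj})
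\end{equation}
is enlarged by $\varepsilon\beta^k$ on both sides, the resulting indexed family has bounded union and can be coloured with $d$ colours so that members of the same colour are disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a closed null set.} By Rouch\'e's theorem, the three roots of $X^4+10X-1$ other than $\omega$ have modulus greater than one. The constant term is $-1$, so every nonconstant monic integer factor vanishes at $\omega$. Thus the polynomial is irreducible, and $\omega$ is a unit of $\Z[\omega]$. Put
\[
E=\{-l\omega^i:\ l=0,\dots,10,\ i=1,2,3\},\qquad E_0=\{0\},\qquad E_{k+1}=E+\beta E_k .
\]
The sets $E_k$ increase and lie in the compact set $K=\{\sum_{i\ge0}\beta^ie_i:e_i\in E\}$. We have
\[
K-K=(E_k-E_k)+\beta^k(K-K).
\]
Since $E$ has at most $31$ elements and $31^2\beta<1$, the set $K-K$ has measure zero.

Let $\Gamma=\bigcup_k\beta^{-k}(E_k-E_k)$. Its elements are the sums $\sum_{i=1}^k\beta^{-i}(e_i-\tilde e_i)$ with $e_i,\tilde e_i\in E$. They are algebraic integers whose other three conjugates are uniformly bounded. A nonzero difference of two of them has norm of modulus at least one. So distinct points of $\Gamma$ are separated by a fixed positive distance (this is Garsia's argument \cite{Garsia}). Consequently
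\[
Z=\Gamma+(K-K)
\]
is closed, has measure zero, and contains $\beta^{-k}(K-K)$ for every $k\ge0$.

\emph{Step 2: small displacements.} We have $\beta\cdot1=\omega^3$, and $\beta\omega^i=-10\omega^i+\omega^{i-1}$ for $i=1,2,3$. Hence, for each delay $\tau_i$ and each real $a$, the points $\beta a$ and $\beta(a+\tau_i)$ are joined by a walk inside $\{\beta a,\beta(a+\tau_i)\}+E$. Walks can be reversed. So a walk from $a$ to $b$ inside a set $V$ yields a walk from $\beta a$ to $\beta b$ inside $\beta V+E$. By induction,
\begin{equation}
\label{eq:walk}
0\text{ and }\beta^k\text{ are joined by a walk inside }\{0,\beta^k\}+E_k .
\end{equation}

\emph{Step 3: choice of the intervals.} Call a finite sequence with increments in $\{\pm\beta^i:i\ge0\}$ a route. Choose a nondegenerate compact interval $A$ disjoint from $Z$, so short that $A\cap\beta A=\emptyset$. Choose $a_0$ in its interior and outside the null set $Z+\Z[\omega]$.

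Equal small increments give a route from $a_0$ to the interior of $\beta A$. It avoids $Z$ by the choice of $a_0$. As $Z$ is closed, the same increments work for all starting points in a neighbourhood of $a_0$. This neighbourhood can be reached from any point of $A$ by a route inside $A$. Thus every $a\in A$ is joined to the interior of $\beta A$ by a route avoiding $Z$, and the increments of this route work on a compact interval centred at $a$.

By compactness we obtain intervals $A_j$ and numbers $\gamma_j\in\Z[\omega]\setminus\{0\}$ satisfying (1), together with routes from $0$ to $\gamma_j$ whose sets of points $V_j$ satisfy $(A_j+V_j)\cap Z=\emptyset$. Put
\[
Y=\bigcup_j(A_j+V_j)\supset A,\qquad \varepsilon=\tfrac12\dist(Y,Z)>0 .
\]

\emph{Step 4: the walks.} Let $i_0$ be the largest exponent among the increments of these routes. Multiply the $j$th route by $\beta^k$, replace each increment by a walk using \eqref{eq:walk}, and erase loops. We get a walk from $0$ to $\beta^k\gamma_j$ whose points are distinct and lie in $\beta^kV_j+E_{k+i_0}$. Its length $M_{kj}$ is therefore at most $C^k$ for $k\ge1$. If a prime denotes one of the other three embeddings of $\mathbb{Q}(\omega)$, then
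\[
|\beta'|^k|\gamma_j'|\le M_{kj}|\omega'|^3 .
\]
Since $|\beta'|>1$ and $\gamma_j'\ne0$, we have $M_{kj}\ge2k+1$ for large $k$. This proves (2).

\emph{Step 5: bounded overlap.} For fixed $k$ and $j$, the numbers $\beta^{-k}w_l^{kj}$ are distinct points of $V_j+\beta^{i_0}\Gamma$. By the separation of $\Gamma$, a given point lies in a bounded number of the enlarged intervals of index $k$, the bound being independent of $k$.

A point of such an interval has the form $t=\beta^ka+b$, with $\dist(a,Y)\le\varepsilon$ and $b\in K$. In particular, the union of all the intervals is bounded. For every $\tilde b\in K$,
\[
|t-\tilde b|=\beta^k\,|a-\beta^{-k}(\tilde b-b)|\ge\beta^k\dist(a,Z)\ge\varepsilon\beta^k .
\]
Hence $\varepsilon\beta^k\le\dist(t,K)\le C\beta^k$, and a given $t$ is compatible with only boundedly many $k$. So for some $d$ no point lies in more than $d$ members of the family. Each finite subfamily can be coloured with $d$ colours, greedily in the order of the left endpoints. A diagonal argument colours the whole family.
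\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: a flow on a graph.} Take one node for each member of the family \eqref{eq:cores}. We call that interval the core of the node, and $k$ its stage. The node with core $\beta^kA$ is the $k$th hub.

For each pair $(k,j)$ form a directed chain of nodes numbered $l=0,\dots,M_{kj}$. Node $0$ is the $k$th hub, node $M_{kj}$ is the $(k+1)$st hub, and the others have cores $\beta^kA_j+w_l^{kj}$. The edge $e$ from node $l$ to node $l+1$ has stage $k$ and shift $\theta_e=w_{l+1}^{kj}-w_l^{kj}$. There are at most $C^k$ nodes and edges of stage $k$.

Choose $f_{k_0}\in\cC^\infty$ supported in $\beta^{k_0}A$ with integral one, and $\chi_j\in\cC^\infty$ supported in $A_j$ with $\sum_j\chi_j=1$ on $A$. Define
\[
f_{kj}(t)=\chi_j(\beta^{-k}t)f_k(t),\qquad f_{k+1}(t)=\sum_jf_{kj}(t-\beta^k\gamma_j).
\]
By induction $f_k$ is supported in $\beta^kA$, so $f_k=\sum_jf_{kj}$. The functions $g_k(t)=f_k(\beta^kt)$ satisfy $g_{k+1}(t)=\sum_j(\chi_jg_k)(\beta t-\gamma_j)$, a recursion that does not depend on $k$. Therefore $\|f_{kj}\|_{\cC^N}\le C_N^k$ for every $N$.

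To the edge $e$ leaving node $l$ in chain $(k,j)$ assign $f_e(t)=f_{kj}(t-w_l^{kj})$. Then $f_e$ is supported in the core of the tail of $e$, and $f_e(\cdot-\theta_e)$ in the core of its head. Denote the first hub by $*$. At each node $\nu$,
\begin{equation}
\label{eq:kirch}
\sum_{e\text{ leaving }\nu}f_e(t)-\sum_{e\text{ entering }\nu}f_e(t-\theta_e)=
\begin{cases}f_{k_0}(t),&\nu=*,\\ 0,&\nu\ne *.\end{cases}
\end{equation}

\emph{Step 2: the trajectory.} If $\nu$ is node $l$ of chain $(k,j)$, put $\lambda_\nu=2^{k^2+\min(l,2k+1)}$. This is consistent at the hubs because $M_{kj}\ge2k+1$. Along an edge $e:\nu\to\mu$ we have $\lambda_\mu=m_e\lambda_\nu$ with $m_e\in\{1,2\}$. For a node of stage $k$ put
\[
a_\nu=2^{k^{3/2}}\lambda_\nu^{-1/3}.
\]
Choose a smooth function $0\le\zeta_\nu\le1$, equal to one on the core and supported in the enlarged core, with $|\dot\zeta_\nu|\le C\beta^{-k}$.

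Let $c(\nu)$ be the colour of $\nu$, and let $z$ be a primitive of $u=(u_1,\dots,u_d)$, where
\[
u_c(t)=\sum_{c(\nu)=c}a_\nu\zeta_\nu(t)e^{\mathrm{i}\lambda_\nu t}.
\]
For $\alpha<1/3$, the $\cC^\alpha$ norms of the terms of stage $k$ add up to at most $C^k2^{k^{3/2}}2^{-(1/3-\alpha)k^2}$. This is summable in $k$, which proves (iii). By the colouring,
\begin{equation}
\label{eq:oncore}
u_{c(\nu)}(t)=a_\nu e^{\mathrm{i}\lambda_\nu t}\quad\text{on the core of }\nu .
\end{equation}

\emph{Step 3: the Lagrangian.} For an edge $e:\nu\to\mu$ put $b_e=f_e/(\lambda_\mu a_\nu^{m_e}a_\mu)$, and put $b_*=f_{k_0}/(\lambda_*a_*)$. If $e$ has stage $k$, then
\[
\lambda_\mu a_\nu^{m_e}a_\mu\ge2^{k^{3/2}}\lambda_\mu^{1-(m_e+1)/3}\ge2^{k^{3/2}} .
\]
Hence $\sum_e\|b_e\|_{\cC^N}<\infty$ for every $N$. For bounded measurable $w:\R\to\mathbb{C}^d$ consider
\begin{multline*}
\mathcal{G}[w]=\int b_*(t)\im\Bigl(e^{\mathrm{i}\lambda_*t}\,\overline{w_{c(*)}(t)}\Bigr)dt\\
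+\sum_{e:\nu\to\mu}\int b_e(t)\im\Bigl(e^{\mathrm{i}\lambda_\mu\theta_e}\,w_{c(\nu)}(t)^{m_e}\,
\overline{w_{c(\mu)}(t+\theta_e)}\Bigr)dt .
\end{multline*}
In the terms with $\theta_e>0$ substitute $t-\theta_e$ for $t$. Then only $w(t)$ and the values $w(t-\tau_i)$ occur, and they occur in finitely many monomials. Adding the integrands, we obtain
\[
\mathcal{G}[w]=\int\Psi\bigl(t,w(t),w(t-\tau_1),\dots,w(t-\tau_4)\bigr)dt ,
\]
with $\Psi$ as in (i). Finally let $U(y)=\int_{-\infty}^yf_{k_0}$, which satisfies (ii).

\emph{Step 4: the Euler--Lagrange equations.} Take $-t_1$ and $t_2$ so large that $(t_1,t_2)$ contains all the supports. For the equation in $z$, it suffices to show that the derivative of $\mathcal{G}$ at $u$ vanishes in every bounded direction $\varphi$. Put
\[
\vartheta_\nu(t)=\frac{\im\bigl(\varphi_{c(\nu)}(t)e^{-\mathrm{i}\lambda_\nu t}\bigr)}{\lambda_\nu a_\nu}.
\]
By \eqref{eq:oncore}, for $w=u$ and $t$ in the support of $b_e$, the monomial in the term of $e$ equals the real number $a_\nu^{m_e}a_\mu$. The derivative of its imaginary part in the direction $\varphi$ is
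\[
a_\nu^{m_e}a_\mu\bigl(m_e\lambda_\nu\vartheta_\nu(t)-\lambda_\mu\vartheta_\mu(t+\theta_e)\bigr)
=\lambda_\mu a_\nu^{m_e}a_\mu\bigl(\vartheta_\nu(t)-\vartheta_\mu(t+\theta_e)\bigr).
\]
So the derivative of $\mathcal{G}$ is
\[
-\int f_{k_0}\vartheta_*\,dt+\sum_{e:\nu\to\mu}\int f_e(t)\bigl(\vartheta_\nu(t)-\vartheta_\mu(t+\theta_e)\bigr)dt .
\]
Since $|\vartheta_\nu|\le\|\varphi\|_\infty2^{-2k^2/3}$ at stage $k$, the series converges absolutely and can be regrouped by nodes. It vanishes by \eqref{eq:kirch}.

The equation in $y$ is $\ddot y=-U'(y)+\partial_y\Psi$. Along $q$ the edge terms contribute nothing to $\partial_y\Psi$, because their monomials are real on the supports of their coefficients. The remaining term contributes $b_*\lambda_*a_*=f_{k_0}=U'$. Hence $y=t$ is a solution, and (iv) holds.

For $\eta=1$, $\xi=0$, $\Phi=0$ we have $R=0$. If $[t-1,t+1]$ lies in $(t_1,t_2)$ before or after all the supports, then $\cN(t)=H(t)=-\frac12-U(t)$. This gives the last assertion.
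\end{proof}

\begin{remark}
Properties (i)--(iv) cannot hold with commensurate delays, even with a single positive H\"older exponent in (iii). Indeed, take $-t_1$ and $t_2$ large with $t_2-t_1\in\sigma\Z$. Then $B=0$ and $H$ is continuous, so $\sum_kH(t+k\sigma)$ is constant on $(t_1,t_1+\sigma)$ by Theorem~\ref{thm:comm}. Its limits at the two endpoints give $H(t_1)=H(t_2)$. The contrast parallels the failure of Sard's theorem in infinite dimension \cite{Kupka}. We leave open the endpoint $\alpha=1/3$, and whether two or three delays suffice in Theorem~\ref{thm:sharp}.
\end{remark}

% ------------------------

\section{Higher-order Noether's theorem with time delays}
\label{sec:higher}

Let $q\in\mathbb{W}^{m,\infty}([t_1-\tau,t_2];\R^n)$. Now $x(t)$ collects the values $q^{(j)}(t-\tau_i)$ with $j<m$, and $v_i(t)=q^{(m)}(t-\tau_i)$. The Lagrangian $L(t,x,v)$ is again of class $\cC^2$. Let $X_{ij}$ be its partial derivative with respect to $q^{(j)}(t-\tau_i)$, evaluated along $q$ and extended by zero beyond $t_2$, and let $P_i=X_{im}$. Define distributions
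\begin{equation}
\label{eq:psi}
\psi^m=p,\qquad \psi^{j-1}=\sum_{i=0}^rX_{i,j-1}(\cdot+\tau_i)-\dot\psi^j,\quad j=m,\dots,1 .
\end{equation}
We call $q$ an extremal on $I$ if it satisfies there the Euler--Lagrange equation $\psi^0=0$. In that case \eqref{eq:psi} shows successively that $\psi^1,\dots,\psi^m$ are Lipschitz on $I$.

For $\eta,\xi\in\cC^m$ put, as in \cite{FOT}, $\rho^0=\xi$ and $\rho^j=\dot\rho^{j-1}-q^{(j)}\dot\eta$. The functions $\rho^0,\dots,\rho^{m-1}$ are Lipschitz. Set
\begin{gather*}
G_i(t)=\sum_{j=0}^mX_{ij}(t)\cdot\rho^j(t-\tau_i),\qquad
H=L[q]-\sum_{j=1}^m\psi^j\cdot q^{(j)},\\
R(t)=\sum_{j=1}^m\psi^j\cdot\rho^{j-1}-\Phi[q]-\sum_{i=1}^r\int_t^{t+\tau_i}G_i(s)\,ds,\\
W_i^h(s)=\sum_{j=0}^{m-1}X_{ij}(s)\cdot q^{(j+1)}(s-\tau_i)+P_i^h(s)\cdot D_hq^{(m)}(s-\tau_i).
\end{gather*}
Invariance means that \eqref{eq:inv} holds for all $q\in\mathbb{W}^{m,\infty}$. The definitions of $P_i^h$ and $\cN_h$ are unchanged, and in $\Theta_h$ we replace $\dot q$ by $q^{(m)}$.

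\begin{theorem}[Higher-order Noether's theorem with time delays]
\label{thm:higher}
If the functional is invariant up to $\Phi$, then \eqref{eq:balance} holds along every $\mathbb{W}^{m,\infty}$ extremal on $I$. If the delays are preserved, the charge is conserved if and only if $\int_a^b\eta\,\Theta_h\,dt\to0$ for all $a,b\in I$. This is so in cases (a), (b) and (c) of Theorem~\ref{thm:main}, with $q^{(m)}$ in place of $\dot q$.
\end{theorem}

\begin{proof}
From \eqref{eq:psi} and $\psi^0=0$,
\[
\sum_{i=0}^rG_i(t+\tau_i)=\sum_{j=1}^m\bigl(\dot\psi^j\cdot\rho^{j-1}+\psi^j\cdot\rho^j\bigr)
=\frac{d}{dt}\sum_{j=1}^m\psi^j\cdot\rho^{j-1}-\dot\eta\sum_{j=1}^m\psi^j\cdot q^{(j)} .
\]
Together with \eqref{eq:inv}, this gives the conclusion of Lemma~\ref{lem:R}. Since $x$ is Lipschitz and $v$ is bounded, \eqref{eq:chain} holds with the same proof. Using \eqref{eq:psi} once more,
\begin{align*}
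\sum_{i=0}^rW_i^h(t+\tau_i)
&=\frac{d}{dt}\sum_{j=1}^{m-1}\psi^j\cdot q^{(j)}+\dot p\cdot q^{(m)}+p\cdot D_hq^{(m)}+\Theta_h\\
&=D_h\sum_{j=1}^m\psi^j\cdot q^{(j)}+\Theta_h+o(1).
\end{align*}
This replaces \eqref{eq:shift}, so the conclusion of Lemma~\ref{lem:DBR} holds as well. The proofs of \eqref{eq:balance}, of the criterion and of cases (a)--(c) use only these two lemmas, the boundedness of $v$, and the Lipschitz continuity of $x$ and $p$. They therefore apply without change.
\end{proof}

% ------------------------

\end{document}
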